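\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Iterating the Johnson-Lindenstrauss Transform Gives\\ Private Spectral Approximations of Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blocki, Blum, Datta and Sheffet showed that a Johnson-Lindenstrauss sketch of a padded undirected graph is differentially private and answers cut queries. Their sketch does not see the direction of an edge. We show that a short sequence of noisy sketches does.

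Given an $n$-vertex directed graph with nonnegative weights of polynomial total, our $\epsilon$-edge-private algorithm runs in polynomial time and publishes a synthetic directed graph. With high probability this graph is a \emph{singular value approximation} of the input with relative error $\eta$, once all degrees are padded by $O(\log^{12}n/(\epsilon\eta^4))$. Adding noise to each entry gives padding of order $\sqrt n$. If the input is Eulerian with minimum degree $d$, and $\eta$ is fixed, then the synthetic graph approximates the $t$-step random walk in operator norm for all $t\le \epsilon d/\mathrm{polylog}(n)$. On weighted graphs, no $\epsilon$-private algorithm reaches $t=\epsilon d$.

The algorithm needs no trusted curator, and for every fixed $c>0$ a \emph{constant} number of rounds of interaction gives padding $O(n^c/(\epsilon\eta^4))$. The main tool is a Johnson-Lindenstrauss lemma for circulations.
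\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) transform~\cite{JL84} preserves squared lengths, and the Laplacian quadratic form of an undirected graph is a squared length. Blocki, Blum, Datta and Sheffet~\cite{BBDS12} turned this observation into a privacy mechanism. They pad every degree by a parameter $w$, publish a random projection of the edge matrix, and prove that the result is differentially private~\cite{DMNS06}. Their work began the study of private graph release with a small relative error on top of an additive one. For the cuts of an undirected graph, the optimal additive error has now been achieved in polynomial time~\cite{EKK26,LM26}.

Many sensitive graphs are directed. They count trips between locations, payments between accounts, or transitions between words. An analyst who holds such a graph usually wants its \emph{dynamics}: where the random walk is after $t$ steps, what the PageRank vectors are, or how a directed Laplacian system is solved. This paper asks whether a private synthetic graph can preserve these.

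The usual relative-error guarantees do not suffice. Take a long cycle with weight $d/2$ on every clockwise edge and every counterclockwise edge, and change these weights to $(1+\eta)d/2$ and $(1-\eta)d/2$. The two graphs have the same degrees, the same undirected Laplacian and the same directed cuts. They agree within $1\pm\eta$ on \emph{every} nonnegative linear query. Yet the second walk drifts by $\eta t$ while it spreads by $\sqrt t$. The walks therefore separate after about $1/\eta^2$ steps, however large $d$ is.

Spectral graph theory has notions of approximation that detect such drift~\cite{CKP17,APPSV23}. Write $A$ for the weighted adjacency matrix, and let $x\T L_Ax=\sum_{u,v}A_{uv}(x_u-x_v)^2$. We give an $\epsilon$-private polynomial-time algorithm which, for any directed graph of total weight $\mathrm{poly}(n)$, outputs a graph $H$ such that with high probability
\begin{equation}\label{eq:intro}
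\forall x,y:\qquad |x\T(A-H)y|\ \le\ \eta\,\sqrt{x\T(L_A+2wI)x}\ \sqrt{y\T(L_A+2wI)y},
\end{equation}
where $w=O(\log^{12}n/(\epsilon\eta^4))$. In fact $H$ meets the stronger requirement of singular value approximation~\cite{APPSV23}, with degrees padded by $w$ (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). The best earlier worst-case bound that we know for directed graphs is $w=O(\sqrt n/(\epsilon\eta))$, by adding noise to every entry.

Suppose further that the graph is Eulerian, as the transition counts of closed trajectories are, and has minimum degree $d$. Then the $t$-step walks of $A$ and $H$ are $O(\eta)$-close, in the operator norm given by the stationary distribution, for all $t\le\eta d/w$ (Theorem~\ref{thm:walks}). For fixed $\eta$ this horizon is $\epsilon d/\mathrm{polylog}(n)$, compared with $\epsilon d/\sqrt n$ for entrywise noise. For weighted graphs it is optimal up to the logarithmic factors.

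Blocki et al.\ remark that the vertices can compute their sketch themselves by exchanging secret random numbers. Our algorithm is also distributed, and needs no secret channels. Each vertex posts privatized sums over its own edges, and an untrusted server does the rest. With $O(k^3)$ rounds, for $k\le\log n$, the padding is $n^{O(1/k)}\mathrm{polylog}(n)/(\epsilon\eta^4)$. So constantly many rounds bring the padding below any fixed power of $n$, no matter how slowly the graph mixes.

\paragraph{Our technique.} The server keeps a guess $H$ and a padding $\mu$, which starts large and shrinks to $w$. With $P=L_H+\mu I$, its error is $M=P^{-1/2}(A-H)P^{-1/2}$, and it keeps the Schatten $2k$-norm of $M$ small. The vertices help it multiply a Gaussian matrix by $M$ and $M\T$ alternately, $k$ times in all. The result is a JL sketch of the gradient of the norm. The server fits a graph to this sketch and moves $H$ towards it. Three things need proof.

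First, the fitted graph depends on the sketch, so the sketch must be accurate for all candidate graphs at once. For Laplacian quadratic forms this follows from the JL lemma, since every edge contributes a squared distance. A directed edge contributes a dot product. For a directed cycle drawn in the plane, the relevant sum is the \emph{area} it encloses, which can be far larger than the sum of its squared edge lengths. We prove that the JL transform preserves such areas simultaneously for all circulations that are spectrally bounded (Theorem~\ref{thm:circ}). The proof splits the error across distance scales and localizes each scale with a random partition. Because $\mu$ shrinks gradually, the server only ever needs spectrally bounded circulations.

Second, a vertex must drop its longest edges before it can privatize a sum, and this introduces bias. Even a small bias could cancel a singular vector that carries a $1/n$ share of the sketch. We choose the dropped edges using separate columns, which are then discarded. The surviving columns remain an exact linear sketch of a slightly perturbed matrix.

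Third, a constant number of rounds requires each step to gain a polynomial factor. We obtain this from a trace inequality that is valid for every step size (Fact~\ref{fact:step}).

\paragraph{Organization.} After the related work, Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:graph} gives the algorithm, its analysis and a comparison with other algorithms. Section~\ref{sec:chain} treats random walks and linear systems. Section~\ref{sec:open} lists open problems.

\subsection{Related Work}

Private cut release was studied by Gupta, Roth and Ullman~\cite{GRU12} and by Blocki et al.~\cite{BBDS12}. Eli\'a\v s, Kapralov, Kulkarni and Lee~\cite{EKKL20} obtained nearly optimal purely additive error, using Gaussian sketches of gradients inside mirror descent; see also~\cite{LUZ24}. With relative error, the additive error achieved in polynomial time fell to $n^{5/4+o(1)}$~\cite{ACD25}, then to $n^{13/12+o(1)}$ for unweighted graphs~\cite{FLP26}, then to $O(n\log^7n)$~\cite{EKK26}, and finally to the optimal $O(n\log n)$~\cite{LM26}. Fan et al.~\cite{FLP26} also use small matrix powers to release Laplacians of bounded-degree graphs. All of these results concern undirected graphs. Other work on private Markov chains bounds the error in the stationary distribution~\cite{BFH26}, or studies the sample complexity of learning a chain~\cite{GGU26}. Our distributed model is local edge differential privacy~\cite{DLR22}, in which the power of interaction has been studied for subgraph counts~\cite{CP26}.

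Spectral approximation of directed graphs is due to Cohen et al.~\cite{CKP17}. Ahmadinejad et al.~\cite{APPSV23} introduced singular value approximation and proved that it is preserved under products. Section~\ref{sec:chain} adapts that fact. Low-diameter decompositions and degree constraints were combined in~\cite{JSSTZ25} to sparsify Eulerian graphs.

The closest algorithm to ours is not private. Jambulapati, Shiragur and Sidford~\cite{JSS18} recover an undirected Laplacian spectrally from polylogarithmically many matrix-vector products. Shrinking a regularizer gradually is a standard device in that area (see also~\cite{KLMMS14}), as is sketching a matrix function with the JL transform~\cite{AK07}. Noisy power iteration is a known private primitive~\cite{HP14}, and so is truncating a sum at a private quantile~\cite{HLY21}. The partitions of unity in Section~\ref{sec:circ} follow Lee and Naor~\cite{LN05}.

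\section{Definitions, Preliminaries and Notation}\label{sec:prelim}

\paragraph{Graphs and privacy.} A \emph{graph} is a matrix $A\in\R_{\ge0}^{n\times n}$, where $A_{uv}$ is the weight of the edge from $u$ to $v$. Loops are allowed. The out-degrees are $A\1$ and the in-degrees are $A\T\1$. The graph is \emph{Eulerian} if these are equal. Its undirected Laplacian is
\[L_A=\Diag(A\1+A\T\1)-A-A\T .\]
Two graphs are \emph{neighbors} if they differ in one entry, by at most $1$.

\begin{definition}
An algorithm is \emph{$\epsilon$-differentially private} if the probability of every event concerning its output changes by a factor of at most $e^\epsilon$ between neighbors. In a \emph{local protocol}, vertex $u$ knows only row $u$ and column $u$ of $A$. In each round a server, which has no input, broadcasts a message, and each vertex posts a reply. The protocol is $\epsilon$-private if the whole transcript, including the server's coins, is $\epsilon$-differentially private.
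\end{definition}

We use two standard mechanisms. Adding Laplace noise of scale $s/\epsilon$ to each coordinate of a query of $\ell_1$-sensitivity $s$ is $\epsilon$-private~\cite{DMNS06}. So is choosing $i$ with probability proportional to $\exp(-\epsilon\,\mathrm{loss}(i)/2)$, when each loss has sensitivity $1$~\cite{MT07}. Privacy parameters add under adaptive composition. Running times assume exact real arithmetic and exact sampling.

\paragraph{Utility.} For a padding $w>0$ let
\[\cE(x,y)=\sum_{u,v}A_{uv}(x_u-y_v)^2+w\|x\|^2+w\|y\|^2 .\]

\begin{definition}\label{def:approx}
A graph $H$ is an \emph{$(\eta,w)$-approximation} of $A$ if each of its in- and out-degrees is within $\eta w$ of the corresponding degree of $A$, and for all $x,y\in\R^n$,
\[|x\T(A-H)y|\le\eta\,\sqrt{\min_{y'}\cE(x,y')}\ \sqrt{\min_{x'}\cE(x',y)} .\]
\end{definition}

Let $D_1=\Diag(A\1)+wI$ and $D_2=\Diag(A\T\1)+wI$. The two minima equal $x\T(D_1-AD_2^{-1}A\T)x$ and $y\T(D_2-A\T D_1^{-1}A)y$. So, up to a constant factor in $\eta$, this is singular value approximation~\cite{APPSV23} with respect to the padded degrees. Taking $y'=x$ and $x'=y$ gives~\eqref{eq:intro}.

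\paragraph{Linear algebra.} For a vector, $\|x\|$ is the Euclidean norm and $|x|_1$ is the $\ell_1$ norm. For a matrix, $X_u$ is row $u$, $\|X\|$ is the operator norm, and $\|X\|_q$ is the $\ell_q$ norm of the singular values. We write $\|X\|_F=\|X\|_2$ and $\ip XY=\tr X\T Y$. H\"older's inequality states that $\|XY\|_q\le\|X\|_{q'}\|Y\|_{q''}$ when $1/q=1/q'+1/q''$. For $p=2k$, the gradient of the convex function $\frac1p\|X\|_p^p$ is
\[\nabla(X)=X(X\T X)^{k-1}.\]

\paragraph{Random vectors and random partitions.} Throughout, $N\ge\max(100,2n)$ is a public number and $\ell=\ln N$. We use the following two known theorems.

\begin{theorem}[JL lemma; see {\cite{JL84,BBDS12}}]\label{thm:JL}
Let $G\in\R^{m\times r}$ have independent $\mathcal N(0,1)$ entries, let $0<\zeta<1/2$, and let $z\in\R^m$. Then $\big|\frac1r\|G\T z\|^2-\|z\|^2\big|\le\zeta\|z\|^2$ except with probability $2e^{-\zeta^2r/8}$.
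\end{theorem}

\begin{theorem}[Padded partitions \cite{Bar96}; see also \cite{LN05}]\label{thm:pad}
For a pseudometric on $n+1$ points there is a $\Lambda=O(\log(n+1))$, with $\Lambda\ge1$, for which the following holds. For each $s>0$ there is a random partition into cells of diameter at most $s$ such that each point, with probability at least $1/2$, is at distance at least $3s/\Lambda$ from all points outside its cell.
\end{theorem}

The next fact is proved in Appendix~\ref{app}.

\begin{fact}\label{fact:conc}
Let $S$ be a linear combination of independent centered Gaussian and Laplace variables, with variance $\lambda^2$. Let $S_1,\dots,S_t$ be independent copies of $S$, where $t\ge C\ell^5$ for a large absolute constant $C$. Except with probability $N^{-20}$,
\[\frac\lambda5\le\frac1t\sum_i|S_i|\le\Big(\frac1t\sum_iS_i^2\Big)^{1/2}\le2\lambda .\]
\end{fact}

\section{Publishing a Directed Graph}\label{sec:graph}

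\subsection{The Algorithm}

We first split every vertex into a sending copy and a receiving copy. This replaces $A$ by its \emph{lift} $\hat A=\left(\begin{smallmatrix}0&A\\0&0\end{smallmatrix}\right)$. Each vertex simulates both of its copies, and the algorithm considers only graphs of this block form. For $\hat x=(x,y')$ and $\hat y=(x',y)$ we have
\[\hat x\T(\hat A-\hat H)\hat y=x\T(A-H)y,\qquad \hat x\T(L_{\hat A}+wI)\hat x=\cE(x,y'),\qquad \hat y\T(L_{\hat A}+wI)\hat y=\cE(x',y).\]
Until the end of Section~\ref{sec:circ} we drop the hats, and $n\le N$ is the number of vertices of the lift. The inequality in Definition~\ref{def:approx} then follows from
\begin{equation}\label{eq:goal}
\big\|(L_A+wI)^{-1/2}(A-H)(L_A+wI)^{-1/2}\big\|\le\eta .
\end{equation}

Fix $\epsilon,\eta\in(0,1]$ and an odd integer $k$ with $3\le k\le\ell$. Set
\[p=2k,\qquad \alpha=\frac\eta{24},\qquad b=8^8N^{1/k},\qquad \theta=b^{-1/p},\qquad \nu=\frac1{54b^2},\qquad \kappa=\frac{160\ell}\epsilon .\]
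Let $r$ be the least multiple of $k$ that is at least $C_1b^6\ell^7/\alpha^2$, where $C_1$ is a large absolute constant. Finally set
\[\epsilon_0=\frac\epsilon{32k^3},\qquad\sigma=\frac{30r}{\epsilon_0},\qquad\gamma=\frac\alpha{16000\,kb^4},\qquad w=\frac\sigma{\gamma^2}.\]
These choices give $n^{1/p}\le b$, $\ 2\kappa\le\sigma\le w$ and $4\kappa\le\alpha w$. We have not optimized the constants.

The server's state is a graph $H$ and a number $\mu\ge w$. Relative to this state we write
\[P=L_H+\mu I,\qquad M(B)=P^{-1/2}(B-H)P^{-1/2},\qquad M=M(A).\]
To \emph{abort} is to stop and output the empty graph.

\begin{algo}[Sketching the gradient $\nabla(M)$]\label{alg:sketch}\ 
\begin{enumerate}
\item The server draws $Z_0\in\R^{n\times2r}$ with independent $\mathcal N(0,1)$ entries. It splits the columns into $k$ \emph{pilot blocks} of $r/k$ columns each, and a \emph{main block} of $r$ columns.
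\item For $j=1,\dots,k$, with $(A_j,H_j)=(A,H)$ for odd $j$ and $(A_j,H_j)=(A\T,H\T)$ for even $j$:
\begin{enumerate}
\item The server computes $X=P^{-1/2}Z_{j-1}$. Let $\rho_{uv}$ be the mean of $|X_{ui}-X_{vi}|$ over the columns $i$ of pilot block $j$. The server broadcasts $X$, and this block is then deleted from $X$ and from $Z_{j-1}$. If now $|X_u-X_v|_1>20r\rho_{uv}$ for some $u,v$, everyone aborts.
\item Each vertex $u$ lists the vertices as $v_1,\dots,v_n=u$ in nonincreasing order of $\rho_{uv}$, breaking ties by a public rule. Let $m_i=\sum_{h\le i}(A_j)_{uv_h}$ for $0\le i<n$, and $m_n=\infty$. Let $\mathrm{loss}(i)$ be the distance from $2\sigma$ to the interval $[m_{i-1},m_i]$. The vertex samples $i\in\{1,\dots,n\}$ with probability proportional to $\exp(-\epsilon_0\,\mathrm{loss}(i)/2)$, posts $i$, and sets $\tau_u=\rho_{uv_i}$.
\item In the same round, it posts the row
\[O_u=\sum_{h\ge i}(A_j)_{uv_h}(X_{v_h}-X_u)+\sigma\tau_u\,\xi_u ,\]
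where $\xi_u$ has fresh independent Laplace entries of variance $1$.
\item The server sets $Z_j=P^{-1/2}\big(O-(H_j-\Diag(H_j\1))X\big)$.
\end{enumerate}
\item Return $\hat\nabla=\frac1rZ_kZ_{k-1}\T$. Only the main block is left in these two matrices.
\end{enumerate}
\end{algo}

\begin{algo}[Outputting a synthetic directed graph]\label{alg:main}\ 
\begin{enumerate}
\item Each vertex posts its in- and out-degree, with Laplace noise of scale $4/\epsilon$. Let $\cK$ be the convex set of lifted graphs whose degrees are all within $\kappa$ of the posted values. The server picks any $H\in\cK$, aborting if there is none, and sets $\mu=Nw$.
\item Repeat $8k^2$ times:
\begin{enumerate}
\item Run Algorithm~\ref{alg:sketch} to get $\hat\nabla$.
\item Over $\mathcal C=\{B\in\cK:\|M(B)\|\le\alpha\}$, find a $B$ that minimizes
\[f(B)=\tfrac1p\|M(B)\|_p^p-\ip{\hat\nabla}{M(B)}\]
to within an additive $\nu^2\alpha^p/(8pn)$.
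\item Set $H\leftarrow\theta H+(1-\theta)B$ and $\mu\leftarrow N^{-1/(8k^2)}\mu$.
\end{enumerate}
\item Return $H$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is an $\epsilon$-private local protocol with at most $8k^3+1$ rounds. In each round, each vertex posts $O(r)$ numbers.
\end{theorem}

\begin{theorem}\label{thm:utility}
If the input has total weight at most $N$, then with probability at least $1-1/N$ Algorithm~\ref{alg:main} returns an $(\eta,w)$-approximation of it, where
\[w=O\!\left(\frac{N^{14/k}\,k^5\,\ell^7}{\epsilon\,\eta^4}\right).\]
The running time is polynomial in $n$, $N^{1/k}$, $\ell$, $1/\eta$ and $\log(1/\epsilon)$.
\end{theorem}

\paragraph{Comment.} Privacy does not depend on the weight bound. Suppose $N=\mathrm{poly}(n)$. The largest admissible $k$ has $N^{1/k}\le e^2$, and gives $w=O(\log^{12}n/(\epsilon\eta^4))$ in $O(\log^3n)$ rounds. For fixed $c>0$, a large enough $k=O(1/c)$ gives $w=O(n^c/(\epsilon\eta^4))$ in $O(1/c^3)$ rounds.

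\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
One entry of $A$ affects two degrees, so the first round costs $\epsilon/2$. Consider one of the other $8k^3$ rounds, and fix the transcript before it. A given entry of $A$ is read by a single vertex $u$. It changes each finite $m_i$, and so each loss, by at most $1$. Hence posting $i$ costs $\epsilon_0$.

Now fix $i$. Every $h\ge i$ has $\rho_{uv_h}\le\tau_u$. By the public test in step~2(a) of Algorithm~\ref{alg:sketch}, the sum in $O_u$ has $\ell_1$-sensitivity at most $20r\tau_u$. The noise has scale $\sigma\tau_u/\sqrt2\ge20r\tau_u/\epsilon_0$, so posting $O_u$ costs $\epsilon_0$. (If $\tau_u=0$ then $O_u=0$ on every input.) The total cost is $\epsilon/2+16k^3\epsilon_0=\epsilon$.
\end{proof}

We turn to utility. Call a state \emph{good} if $A,H\in\cK$ and $\|M\|_p\le\alpha$. In a good state $A\in\mathcal C$. The degrees of two members of $\cK$ differ by at most $2\kappa$. So the formula for the Laplacian gives, for every $B\in\mathcal C$,
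\begin{equation}\label{eq:lap}
\|P^{-1/2}(L_B-L_H)P^{-1/2}\|\le\frac{4\kappa}\mu+2\alpha\le\frac18,\qquad\text{and hence}\qquad \tfrac78P\preceq L_B+\mu I\preceq\tfrac98P .
\end{equation}

Let $M^{(j)}$ be $M$ for odd $j$ and $M\T$ for even $j$. Put $M_0=I$ and $M_j=M^{(j)}M_{j-1}$. Since $k$ is odd, $\nabla(M)=M_kM_{k-1}\T$. In a good state H\"older's inequality gives $\|M_j\|_{p/j}\le\alpha^j$, and in particular
\begin{equation}\label{eq:frob}
\|M_k\|_F\le\alpha^k,\qquad\|M_{k-1}\|_F\le n^{1/p}\alpha^{k-1}\le b\alpha^{k-1}.
\end{equation}
Let $G$ be the main block of $Z_0$. With exact multiplications, Algorithm~\ref{alg:sketch} would return
\[\bar\nabla=\tfrac1rM_kGG\T M_{k-1}\T .\]
The analysis rests on three statements. The first says that privacy hardly changes this matrix.

\begin{claim}\label{clm:sketch}
From a good state, except with probability $N^{-10}$, Algorithm~\ref{alg:sketch} does not abort and $\|\hat\nabla-\bar\nabla\|_1\le\nu\alpha^{p-1}/2$.
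\end{claim}

The matrix $\bar\nabla$ has rank at most $r$, so it need not be close to $\nabla(M)$ in trace norm. The second statement will show that differences of graphs in $\mathcal C$ cannot tell the two apart.

\begin{theorem}[JL lemma for circulations]\label{thm:circ}
Fix $X,Y\in\R^{n\times m}$, where $n\le N$. Let $G\in\R^{m\times r}$ have independent $\mathcal N(0,1)$ entries, where $r\ge1000\ell$. Except with probability $N^{-20}$, the following holds simultaneously for all $\mu>0$, all graphs $U$ of total weight at most $N\mu$, and all $\Delta\in\R^{n\times n}$. Write $K=L_U+\mu I$, and suppose that
\begin{enumerate}
\item[(i)] $|\Delta_{uv}|\le U_{uv}$ for all $u,v$;
\item[(ii)] every row sum and column sum of $\Delta$ lies in $[-\mu,\mu]$;
\item[(iii)] $\|K^{-1/2}\Delta K^{-1/2}\|\le1$.
\end{enumerate}
Then, for an absolute constant $C_0$,
\[\big|\ip\Delta{\tfrac1rXGG\T Y\T-XY\T}\big|\le C_0\sqrt{\ell^7/r}\ \|K^{1/2}X\|_F\,\|K^{1/2}Y\|_F .\]
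\end{theorem}

The third statement turns agreement of gradients into progress. It is proved in Appendix~\ref{app}.

\begin{fact}\label{fact:step}
For real square matrices $X,Y$ of the same size, even $p\ge4$ and $\theta\in(0,1)$,
\[\|X-(1-\theta)Y\|_p^p\le4\theta^{p/2}\|X\|_p^p+72\,\theta^{-p-1}\ip{X-Y}{\nabla(X)-\nabla(Y)} .\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:utility} from the three statements]
Except with probability $2nN^{-20}$, all posted degrees are within $\kappa/2$ of the truth. Then $A\in\cK$, and for every $B\in\cK$ the graph $A+B$ has total weight at most $2N+2\kappa n\le4\kappa N$. Initially $\|M\|_p\le\|A-H\|_F/\mu\le4\kappa N/(Nw)\le\alpha$, so the first state is good. We show that an iteration takes a good state to a good state, except with probability $2N^{-10}$.

Let $B$ be the graph found by the server, and put $R=M-M(B)=P^{-1/2}(A-B)P^{-1/2}$. Then $\|R\|\le2\alpha$. We bound $\ip R{\nabla(M)-\nabla(M(B))}$ in three pieces.

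\emph{The projection error.} Apply Theorem~\ref{thm:circ} with $X=P^{-1/2}M_k$ and $Y=P^{-1/2}M_{k-1}$, which are fixed before $G$ is drawn. Take $\Delta=A-B$ and $U=A+B$. The weight bound and conditions (i) and (ii) hold because $4\kappa\le\mu$. By~\eqref{eq:lap} we have $\frac78P\preceq K\preceq\frac94P$, so (iii) follows from $\|R\|\le2\alpha$. Using~\eqref{eq:frob}, and taking $C_1$ large enough,
\[\ip R{\nabla(M)-\bar\nabla}\le\tfrac94C_0\sqrt{\ell^7/r}\;b\,\alpha^{p-1}\le\nu\alpha^p .\]

\emph{The privacy error.} By Claim~\ref{clm:sketch}, $\ip R{\bar\nabla-\hat\nabla}\le\|R\|\,\|\bar\nabla-\hat\nabla\|_1\le\nu\alpha^p$.

\emph{The optimization error.} The points $B+t(A-B)$, for $0\le t\le1$, lie in $\mathcal C$. Along this segment the derivative of $f$ at $t=0$ is $-\ip R{\hat\nabla-\nabla(M(B))}$. The second derivative is $1/p$ times a sum of $p(p-1)$ traces, each at most $n\alpha^{p-2}(2\alpha)^2$, so it is at most $4pn\alpha^p$. If the derivative were below $-\nu\alpha^p$, then the step $t=\nu/(4pn)$ would lower $f$ by more than $\nu^2\alpha^p/(8pn)$. This contradicts the choice of $B$. Hence $\ip R{\hat\nabla-\nabla(M(B))}\le\nu\alpha^p$.

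The three pieces add up to at most $\alpha^p/(18b^2)$. Since $\theta^{-p}=b$, Fact~\ref{fact:step} gives
\begin{equation}\label{eq:progress}
\|M-(1-\theta)M(B)\|_p^p\le\big(4b^{-1/2}+4b^{-1+1/p}\big)\alpha^p\le8b^{-1/2}\alpha^p .
\end{equation}
Mark the new state with primes. We have $H'\in\cK$ by convexity, and the matrix on the left of~\eqref{eq:progress} is $P^{-1/2}(A-H')P^{-1/2}$. By~\eqref{eq:lap} and the concavity of $\theta^{1/8}$,
\[L_{H'}+\mu I=P+(1-\theta)(L_B-L_H)\succeq\big(1-\tfrac{1-\theta}8\big)P\succeq\theta^{1/8}P .\]
Also $\mu'\ge b^{-1/(8k)}\mu=\theta^{1/4}\mu$. Therefore $P'\succeq\theta^{3/8}P$, that is, $\|P'^{-1/2}P^{1/2}\|^2\le\theta^{-3/8}$. It follows that
\[\|M'\|_p^p\le b^{3/8}\cdot8b^{-1/2}\alpha^p=8b^{-1/8}\alpha^p\le\alpha^p ,\]
and the new state is good.

By a union bound, the last state is good with probability at least $1-1/N$. It has $\mu=w$. Now $\|M\|\le\alpha$ and $P\preceq\frac87(L_A+wI)$ give~\eqref{eq:goal}, and the degrees are accurate to $2\kappa\le\eta w$.

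For the running time, only the convex program needs comment. The set $\cK$ has diameter $O(\kappa N)$. It contains the cube obtained by increasing each permitted entry of $A$ by at most $\kappa/(2n)$. The set $\mathcal C$ contains the copy of $\cK$ shrunk towards $H$ by a factor of $2N$. So $\mathcal C$ has outer and inner radii with ratio $\mathrm{poly}(N)$. It also has an efficient separation oracle, and the ellipsoid method applies. The server aborts if the resulting time bound is exceeded.
\end{proof}

\subsection{The Noisy Sketch}

\begin{proof}[Proof of Claim~\ref{clm:sketch}]
We analyze Algorithm~\ref{alg:sketch} with the test in step~2(a) removed, and show along the way that the test would pass.

\emph{The sketch stays linear.} In step $j$, let $F_j$ account for the dropped edges:
\[(F_jx)_u=\sum_{h<i}(A_j)_{uv_h}(x_{v_h}-x_u),\]
where the order and the index $i$ are those of vertex $u$. Let $\Xi_j$ be the matrix with rows $\xi_u$. On the surviving columns,
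\[Z_j=(M^{(j)}+E_j)Z_{j-1}+\Gamma_j\Xi_j ,\]
where
\[E_j=P^{-1/2}\big(\Diag((H_j-A_j)\1)-F_j\big)P^{-1/2},\qquad\Gamma_j=\sigma P^{-1/2}\Diag(\tau).\]
Define $\Phi_0=I$ and the block row $\Phi_j=[\,(M^{(j)}+E_j)\Phi_{j-1},\ \Gamma_j\,]$. Each surviving column of $Z_j$ is $\Phi_j$ times the vector that stacks the same column of $Z_0,\Xi_1,\dots,\Xi_j$.

The matrix $\Phi_j$ depends only on the Gaussian and Laplace variables of pilot blocks $1,\dots,j$, and on the coins used to sample indices. It is therefore independent of the Gaussian and Laplace variables of all other blocks.

\emph{Two likely events.} Let $a_{uv}=P^{-1/2}(e_u-e_v)$, and in step $j$ let $\lambda_{uv}=\|\Phi_{j-1}\T a_{uv}\|$. Given $\Phi_{j-1}$, the entries of $X_u-X_v$ at the start of step $j$ are independent copies of a variable of variance $\lambda_{uv}^2$, of the kind covered by Fact~\ref{fact:conc}. Every block has at least $r/k\ge C_1\ell^6$ columns. So for each step, pair and surviving block, except with probability $N^{-20}$, the mean absolute entry lies in $[\lambda_{uv}/5,2\lambda_{uv}]$. When this holds throughout,
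\[\rho_{uv}\le2\lambda_{uv}\qquad\text{and}\qquad|X_u-X_v|_1\le4r\lambda_{uv}\le20r\rho_{uv},\]
and the test passes.

Next, some index has loss $0$. So the sampled index has loss at most $\sigma$, except with probability $ne^{-\epsilon_0\sigma/2}\le N^{-20}$. In that case $m_{i-1}\le3\sigma$ and $m_i\ge\sigma$. The bounds below hold whenever all these events occur. We do not condition on them.

\emph{The bias.} By Cauchy--Schwarz and~\eqref{eq:lap}, $\|F_jx\|^2\le3\sigma\,x\T L_Ax\le4\sigma\,x\T Px$. Since $P\succeq\mu I$ and $2\kappa\le\sigma\le w\le\mu$,
\[\|E_j\|\le2\kappa/\mu+2\sqrt{\sigma/\mu}\le3\gamma .\]

\emph{The noise.} Fix $q\in[2,\infty)$. For each $u$, either $\tau_u=0$, or the edges with $\rho_{uv}\ge\tau_u$ have total weight at least $\sigma$. In both cases $\sigma\tau_u^q\le\sum_v(A_j)_{uv}(2\lambda_{uv})^q$. Let $\Sigma=\Phi_{j-1}\Phi_{j-1}\T$. Jensen's inequality and $\|a_{uv}\|^2\le2/\mu\le2/\sigma$ give
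\[\lambda_{uv}^q=(a_{uv}\T\Sigma a_{uv})^{q/2}\le(2/\sigma)^{q/2-1}\,a_{uv}\T\Sigma^{q/2}a_{uv}.\]
Moreover $\sum_{u,v}(A_j)_{uv}a_{uv}a_{uv}\T=P^{-1/2}L_AP^{-1/2}\preceq2I$. Summing over $u$ gives $\sum_u\tau_u^q\le(8/\sigma)^{q/2}\|\Phi_{j-1}\|_q^q$, and so
\[\|\Gamma_j\|_q\le\sqrt{8\sigma/\mu}\,\|\Phi_{j-1}\|_q\le3\gamma\|\Phi_{j-1}\|_q .\]

\emph{Accumulating the errors.} Let $\Psi_j=\Phi_j-[M_j,0]$ and $z_j=\|\Psi_j\|_{p/j}$, with $z_0=0$. Then
\[\Psi_j=[\,M^{(j)}\Psi_{j-1}+E_j\Phi_{j-1},\ \Gamma_j\,].\]
For $1\le j\le k$ we have $p/j\ge2$, and H\"older's inequality gives
\[\|\Phi_{j-1}\|_{p/j}\le n^{1/p}\|\Phi_{j-1}\|_{p/(j-1)}\le b(\alpha^{j-1}+z_{j-1}).\]
Hence $z_j\le\alpha z_{j-1}+6\gamma b(\alpha^{j-1}+z_{j-1})$, and by induction $\alpha^j+z_j\le(\alpha+6\gamma b)^j$. Put $\delta=12k\gamma b/\alpha\le1$. Then $z_j\le\delta\alpha^j$ for all $j\le k$. As in~\eqref{eq:frob},
\[\|\Psi_k\|_F\le\delta\alpha^k,\qquad\|\Psi_{k-1}\|_F\le\delta b\alpha^{k-1}.\]

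On the main block, $Z_j=M_jG+\Psi_j\Omega_j$, where $\Omega_j$ stacks the main blocks of $Z_0,\Xi_1,\dots,\Xi_j$ and is independent of $\Psi_j$. Apply Fact~\ref{fact:conc} to each row. For $j=k-1$ and $j=k$, except with total probability $4nN^{-20}$,
\[\|M_jG\|_F\le2\sqrt r\,\|M_j\|_F,\qquad\|\Psi_j\Omega_j\|_F\le2\sqrt r\,\|\Psi_j\|_F .\]
The difference $\hat\nabla-\bar\nabla$ expands into three products. Bounding the trace norm of each by the Frobenius norms of its factors,
\[\|\hat\nabla-\bar\nabla\|_1\le4(2\delta+\delta^2)b\alpha^{p-1}\le12\delta b\alpha^{p-1}=\frac{144}{16000\,b^2}\,\alpha^{p-1}\le\frac\nu2\,\alpha^{p-1}.\]
We excluded fewer than $N^{10}$ events, each of probability at most $N^{-20}$.
\end{proof}

\subsection{The Johnson-Lindenstrauss Lemma for Circulations}\label{sec:circ}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
Add a point $0$ with $X_0=Y_0=0$. Indices now range over $\{0,1,\dots,n\}$. Let $Q=X(\frac1rGG\T-I)Y\T$, so that row $0$ and column $0$ of $Q$ vanish. Let $\zeta=\sqrt{240\ell/r}<1/2$.

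For each $u,u',v,v'$, apply Theorem~\ref{thm:JL} to the sum and to the difference of the unit vectors along $X_u-X_{u'}$ and $Y_v-Y_{v'}$. By polarization, except with probability $4(n+1)^4N^{-30}\le N^{-20}$, all quadruples satisfy
\begin{equation}\label{eq:rect}
|Q_{uv}-Q_{u'v}-Q_{uv'}+Q_{u'v'}|\le\zeta\,\|X_u-X_{u'}\|\,\|Y_v-Y_{v'}\| .
\end{equation}
This is the only property of $G$ that we use, which is why the conclusion is uniform.

Fix $\mu$, $U$ and $\Delta$ as in the theorem. We may assume $X,Y\ne0$. Replacing $(X,Y)$ by $(tX,Y/t)$ changes neither~\eqref{eq:rect} nor the conclusion, so we may also assume $\|K^{1/2}X\|_F=\|K^{1/2}Y\|_F$. Define a pseudometric by $\rho(u,v)^2=\|X_u-X_v\|^2+\|Y_u-Y_v\|^2$, and let
\[\mathcal D=\sum_{u,v\ge1}U_{uv}\,\rho(u,v)^2+\mu\sum_{u\ge1}\rho(u,0)^2=2\|K^{1/2}X\|_F\|K^{1/2}Y\|_F .\]
The right side of~\eqref{eq:rect} is at most $\zeta\rho(u,u')\rho(v,v')$. We must show that $|\ip\Delta Q|=O(\zeta\ell^3\mathcal D)$.

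Fill in row $0$ and column $0$ of $\Delta$ so that all row and column sums become zero. This leaves $\ip\Delta Q$ unchanged. The extended matrix has three properties.
\begin{enumerate}
\item[(a)] If $R_{uv}$ depends only on $u$, then $\ip\Delta R=0$.
\item[(b)] If $|R_{uv}|\le\rho(u,v)^2$ for all $u,v$, then $|\ip\Delta R|\le2\mathcal D$. This follows from (i) and (ii).
\item[(c)] For real functions $x,y$ that are Lipschitz with respect to $\rho$, we have $|x\T\Delta y|\le\Lip(x)\Lip(y)\,\mathcal D$. Indeed, subtracting constants we may assume $x_0=y_0=0$. Then $x\T Kx\le\Lip(x)^2\mathcal D$, likewise for $y$, and (iii) applies.
\end{enumerate}
We will write $Q$, up to a negligible remainder, as a combination of matrices of these three kinds.

\paragraph{Stage 1: splitting across scales.} Let $s_0$ be the diameter of $\rho$, let $s_j=2^{-j}s_0$, and let $J=\lceil\log_2N\rceil$. For $1\le j\le J$, draw independent partitions $\cP_j$ from Theorem~\ref{thm:pad} at scale $s_j$. Fix a representative point in each cell. Let $c_j(u)$ be the representative of the cell of $u$, and let $d_j(u)$ be the distance from $u$ to the complement of that cell.

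The function $d_j$ is $1$-Lipschitz. This is clear within a cell, and if $u$ and $v$ lie in different cells then $d_j(u),d_j(v)\in[0,\rho(u,v)]$. Put
\[t_j(u)=\min\big\{1,\ (\Lambda d_j(u)/s_j-2)_+\big\},\qquad\phi_j(u)=\frac{t_j(u)}{\E\,t_j(u)} .\]
Since $\E\,t_j(u)\ge1/2$, we have
\[0\le\phi_j\le2,\qquad\E\,\phi_j(u)=1,\qquad\Lip(\phi_j)\le6\Lambda/s_j .\]
Let $\cP_0$ consist of a single cell, with $c_0\equiv0$, $d_0\equiv\infty$ and $\phi_0\equiv1$. Define
\[Q^{(j)}_{uv}=\E\big[\phi_j(u)\,Q_{c_j(u),v}\big].\]
Then $Q^{(0)}=0$. By~\eqref{eq:rect} with $v'=0$, every entry of $Q-Q^{(J)}$ is at most $\zeta s_Js_0\le\zeta s_0^2/N$ in absolute value. The absolute entries of the extended $\Delta$ sum to at most $4N\mu$, and $s_0^2\le4\max_u\rho(u,0)^2\le4\mathcal D/\mu$. Therefore
\begin{equation}\label{eq:tail}
|\ip\Delta{Q-Q^{(J)}}|\le16\zeta\mathcal D .
\end{equation}
For $1\le j\le J$, the independence of $\cP_j$ and $\cP_{j-1}$ gives
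\begin{equation}\label{eq:scale}
Q^{(j)}_{uv}-Q^{(j-1)}_{uv}=\E\Big[\phi_j(u)\phi_{j-1}(u)\big(Q_{c_j(u),v}-Q_{c_{j-1}(u),v}\big)\Big].
\end{equation}

\paragraph{Stage 2: localizing one scale.} Fix $j$ and the two partitions in~\eqref{eq:scale}. Write $s=s_j$ and $h=s/\Lambda$. Let $C(u)$ be the cell of $u$ in their common refinement. The distance from $u$ to the complement of $C(u)$ is $d(u)=\min\{d_j(u),d_{j-1}(u)\}$. The function $\phi=\phi_j\phi_{j-1}$ takes values in $[0,4]$, is $(18/h)$-Lipschitz, and vanishes unless $d(u)>2h$.

On a cell $C$ the representatives $c=c_j(u)$ and $c'=c_{j-1}(u)$ are constant, and $\rho(c,c')\le3s$. For every point $v$ define
\[\psi_C(v)=Q_{cv}-Q_{c'v}-Q_{cc}+Q_{c'c}.\]
By~\eqref{eq:rect}, $\psi_C$ is $3\zeta s$-Lipschitz. It vanishes at $c$, so
\begin{equation}\label{eq:psi}
|\psi_{C(u)}(v)|\le3\zeta s\,\big(s+\rho(u,v)\big)\qquad\text{for all }u,v.
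\end{equation}
By (a), we may replace the matrix inside the expectation in~\eqref{eq:scale} by $S_{uv}=\phi(u)\psi_{C(u)}(v)$.

Let $\chi(v)=\min\{1,d(v)/h\}$. Give the cells independent uniform signs $\omega_C$, and set
\[x_u=\omega_{C(u)}\,\phi(u),\qquad y_v=\omega_{C(v)}\,\chi(v)\,\psi_{C(v)}(v).\]
Within a cell, $x$ is $(18/h)$-Lipschitz, and by~\eqref{eq:psi} $y$ has Lipschitz constant at most $3\zeta s+3\zeta s^2/h\le6\zeta s\Lambda$. The same constants work across cells. Indeed, $|x_u|\le2d(u)/h$ and $|y_u|\le3\zeta s\Lambda\,d(u)$ for all $u$, and points in different cells have $d(u),d(v)\le\rho(u,v)$. So (c) gives, for every choice of signs,
\[|x\T\Delta y|\le108\,\zeta\Lambda^2\mathcal D .\]

Averaged over the signs, $x_uy_v$ equals $\chi(v)S_{uv}$ if $C(u)=C(v)$, and $0$ otherwise. Let $R=S-\E_\omega[xy\T]$, so that $|R_{uv}|\le|S_{uv}|$. Suppose $\rho(u,v)\le h$. Then either $\phi(u)=0$, or $v\in C(u)$ and $d(v)\ge h$. In both cases $R_{uv}=0$. Suppose instead that $\rho(u,v)>h$. Then $s\le\Lambda\rho(u,v)$, and~\eqref{eq:psi} gives $|R_{uv}|\le24\zeta\Lambda^2\rho(u,v)^2$. So (b) gives $|\ip\Delta R|\le48\zeta\Lambda^2\mathcal D$.

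Hence $|\ip\Delta S|\le156\zeta\Lambda^2\mathcal D$. Average over the partitions, sum over $j$, and add~\eqref{eq:tail}:
\[|\ip\Delta Q|\le(156J\Lambda^2+16)\,\zeta\mathcal D=O(\zeta\ell^3\mathcal D).\qedhere\]
\end{proof}

\subsection{Comparison with Other Algorithms}

To compare with earlier work we specialize the guarantee. Let $\Phi(S)=\1_S\T L_A\1_S$ be the weight that crosses the cut $(S,\bar S)$ in either direction. By~\eqref{eq:intro}, the weight of the edges from $S$ to $T$ is preserved, for all $S$ and $T$ at once, up to
\[\eta\sqrt{(\Phi(S)+2w|S|)\,(\Phi(T)+2w|T|)} .\]
An undirected input can be oriented by a public rule, after which $L_A$ is its Laplacian. Inequality~\eqref{eq:intro} and the degree bound then give
\[(1-2\eta)L_A-6\eta wI\preceq L_H\preceq(1+2\eta)L_A+6\eta wI .\]
Table~\ref{tab} lists the resulting error on cuts.

\paragraph{Entrywise noise.} A matrix of independent Laplace variables of scale $O(1/\epsilon)$ has norm $O(\sqrt n/\epsilon)$ with high probability. One can add such a matrix to $A$, release noisy degrees, and output any graph consistent with both. This is an $(\eta,O(\sqrt n/(\epsilon\eta)))$-approximation. It takes one round and has no relative error, so it is preferable when $\eta$ is very small. Without relative error, a spectral error of $\Omega(\sqrt n)$ is unavoidable~\cite{FLP26}.

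\paragraph{A single projection.} The mechanism of~\cite{BBDS12} has small padding when the queries are few and fixed in advance. To answer all cuts it uses $\Omega(n)$ dimensions, and its padding grows to $\tilde O(\sqrt n)$.

\paragraph{Mechanisms for cuts.} On large undirected cuts, the bounds of~\cite{EKK26,LM26} are better than ours by logarithmic factors, and they depend better on $\eta$. They use a trusted curator and approximate privacy. Their additive error does not shrink with $|S|$, and by the cycle example a cut guarantee does not control random walks.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
Method & Preserves & Additive error on a cut & Relative error? & Pure?\\
\hline
Entrywise noise & bilinear forms & $\tilde O(s\sqrt n)$ & no & yes\\
One projection~\cite{BBDS12} & undirected cuts & $\tilde O(s\sqrt n)$ & yes & no\\
Matrix squaring~\cite{FLP26} & undirected Laplacian & $\tilde O(s(nd_{\max})^{1/4})$ & no & no\\
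Multiplicative weights~\cite{LM26} & undirected cuts & $O(n\log n)$ & yes & no\\
\hline
Algorithm~\ref{alg:main} & bilinear forms & $O(s\log^{12}n)$ & yes & yes\\
\hline
\end{tabular}
\caption{Guarantees that hold for all queries at once, for fixed $\epsilon$ and $\eta$ and polynomial total weight. Here $s=|S|$. The third row assumes an unweighted graph of maximum degree $d_{\max}$.}\label{tab}
\end{table}

\section{Publishing a Markov Chain}\label{sec:chain}

We return to the original, unlifted graphs. Let $A$ be Eulerian with degree matrix $D$. When the degrees are positive, its walk matrix $W_A=D^{-1}A$ has a stationary distribution $\pi$ proportional to the degrees. The operator norm on $\ell_2(\pi)$ is $\|X\|_\pi=\|D^{1/2}XD^{-1/2}\|$. A user who receives $H$ runs the walk $W_H=\Diag(H\1)^{-1}H$.

\begin{theorem}\label{thm:walks}
Let $A$ be Eulerian with minimum degree $d\ge w$, and let $H$ be an $(\eta,w)$-approximation of $A$ with $\eta\le1/4$. For every integer $t\ge0$,
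\[\|W_A^t-W_H^t\|_\pi\le\sqrt2\,\eta+2\big(e^{2tw/d}-1\big).\]
In particular, the error is at most $7\eta$ for all $t\le\eta d/w$.
\end{theorem}

\begin{theorem}\label{thm:solve}
Let $A$ be Eulerian, and let $H$ be an $(\eta,w)$-approximation of $A$ with $\eta\le1/6$. Write $\vec L_B=\Diag(B\1)-B$. For $\mu\ge w$ let $\|x\|_K^2=x\T(\frac12L_A+\mu I)x$. Then for every vector $c$, the solutions of $(\vec L_A+\mu I)z=c$ and $(\vec L_H+\mu I)\tilde z=c$ satisfy $\|\tilde z-z\|_K\le6\eta\|z\|_K$.
\end{theorem}

\paragraph{Comment.} Suppose the starting distribution is at most $\lambda\pi$ pointwise. Then for $t\le\eta d/w$ the two $t$-step distributions are within $7\eta\sqrt\lambda$ in $\ell_1$, by Cauchy--Schwarz. Also, summing Theorem~\ref{thm:walks} against geometric weights shows that the PageRank operators $\beta\sum_t(1-\beta)^tW^t$ of $A$ and $H$ are $O(\eta)$-close in $\|\cdot\|_\pi$, for every restart probability $\beta\ge w/(\eta d)$.

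\begin{proof}[Proof of Theorem~\ref{thm:walks}]
Let $T=(D+wI)^{-1/2}A(D+wI)^{-1/2}$ and $\tilde T=(D+wI)^{-1/2}H(D+wI)^{-1/2}$. In the corresponding coordinates $\cE$ becomes $\mathcal Q(x,y)=\|x\|^2+\|y\|^2-2x\T Ty\ge0$, and Definition~\ref{def:approx} reads
\begin{equation}\label{eq:sv}
|x\T(T-\tilde T)y|\le\eta\sqrt{\big(\|x\|^2-\|T\T x\|^2\big)\big(\|y\|^2-\|Ty\|^2\big)}\le\eta\,\mathcal Q(x,y).
\end{equation}
So $\|x\|^2+\|y\|^2-2x\T\tilde Ty\ge\frac12\mathcal Q(x,y)$. Minimizing over $x$ gives
\[\|y\|^2-\|\tilde Ty\|^2\ge\tfrac12\big(\|y\|^2-\|Ty\|^2\big)\ge0 .\]
In particular $T$ and $\tilde T$ are contractions. Let $x_i=(T\T)^ix$ and $y_j=\tilde T^jy$. By~\eqref{eq:sv}, Cauchy--Schwarz and telescoping,
\begin{align*}
|x\T(T^t-\tilde T^t)y|&\le\sum_{i+j=t-1}|x_i\T(T-\tilde T)y_j|\\
&\le\sqrt2\,\eta\sum_{i+j=t-1}\sqrt{(\|x_i\|^2-\|x_{i+1}\|^2)(\|y_j\|^2-\|y_{j+1}\|^2)}\ \le\ \sqrt2\,\eta\,\|x\|\|y\| .
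\end{align*}

It remains to remove the padding. Let $S=(I+wD^{-1})^{1/2}$ and $S'=D\Diag(H\1)^{-1}$. Then
\[D^{1/2}W_AD^{-1/2}=STS,\qquad D^{1/2}W_HD^{-1/2}=S'S\tilde TS .\]
We have $\|S-I\|\le w/(2d)$, and the degree bound gives $\|S'-I\|\le w/(3d)$. So these two matrices are within $e^{2w/d}-1$ of the contractions $T$ and $\tilde T$. Their $t$-th powers are therefore within $e^{2tw/d}-1$ of $T^t$ and $\tilde T^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
Since $A$ is Eulerian, $x\T(\vec L_A+\mu I)x=\|x\|_K^2$. By~\eqref{eq:intro} and the degree bound, $|x\T(\vec L_A-\vec L_H)y|\le3\eta\|x\|_K\|y\|_K$. So both systems are invertible. The vector $e=\tilde z-z$ satisfies $(\vec L_H+\mu I)e=(\vec L_A-\vec L_H)z$. Multiplying by $e\T$ gives $(1-3\eta)\|e\|_K^2\le3\eta\|e\|_K\|z\|_K$.
\end{proof}

For fixed $\eta$, the horizon in Theorem~\ref{thm:walks} is $\Omega(\epsilon d/\ell^{12})$. A standard group privacy argument shows that on weighted graphs only the logarithms can be improved.

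\begin{claim}\label{clm:lower}
Let $\epsilon\le1$, $d\ge2/\epsilon$, $t\ge\epsilon d$ and $n\ge2$. No $\epsilon$-private algorithm estimates $W_A^t$ to within $0.3$ in $\|\cdot\|_\pi$, with probability $0.99$, on every $n$-vertex graph whose in- and out-degrees all equal $d$.
\end{claim}

\begin{proof}
Let $A=dI$ and $g=\lfloor1/\epsilon\rfloor$. Form $A'$ by moving weight $g$ from each of the loops at vertices $1$ and $2$ to the edges $(1,2)$ and $(2,1)$. For both graphs $\pi$ is uniform, and
\[\|W_A^t-W_{A'}^t\|=1-(1-2g/d)^t\ge1-1/e>0.6 .\]
So no output is accurate for both. The graphs are $4g$ neighboring steps apart, and privacy would give $0.99\le0.01\,e^4$, which is false.
\end{proof}

\section{Discussion and Open Problems}\label{sec:open}

\paragraph{The size of the padding.} Our additive error per vertex is $\eta w=O(\log^{12}n/(\epsilon\eta^3))$. The lower bound of~\cite{LM26} for undirected cuts is $\Omega(\log n/(\epsilon\eta))$ per vertex, when $\eta$ is not too small. Does direction cost anything beyond this? Theorem~\ref{thm:circ} accounts for six of our logarithms, and we do not know how many of them are needed.

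\paragraph{The number of rounds.} The $O(k^3)$ rounds have three sources. The padding passes through $k$ scales, each scale takes $O(k)$ fitting steps, and each step takes $k$ multiplications. Can $O(k)$ rounds give an $(\eta,n^{1/k})$-approximation, for fixed $\epsilon$ and $\eta$?

\paragraph{Walks on other graphs.} Theorem~\ref{thm:utility} needs no balance between in- and out-degrees, but Section~\ref{sec:chain} does. In a general directed graph, a few edges can carry much of the stationary flow. It would be useful to characterize the chains whose walks can be published privately. In another direction, Claim~\ref{clm:lower} uses heavy edges, and the best horizon for simple unweighted graphs may be longer.

\begin{thebibliography}{KLMMS14}\small

\bibitem[ACD+25]{ACD25} A.~Aamand, J.~Chen, M.~Dalirrooyfard, S.~Mitrovi\'c, Y.~Nevmyvaka, S.~Silwal, Y.~Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. ICML 2025.

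\bibitem[APPSV23]{APPSV23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS 2023.

\bibitem[AK07]{AK07} S.~Arora, S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

\bibitem[Bar96]{Bar96} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

\bibitem[BFH+26]{BFH26} A.~Benvenuti, B.~Fallin, C.~Hawkins, B.~Bialy, M.~Dennis, W.~Dixon, M.~Hale. Differentially private data-driven Markov chain modeling. arXiv:2602.22443.

\bibitem[BBDS12]{BBDS12} J.~Blocki, A.~Blum, A.~Datta, O.~Sheffet. The Johnson-Lindenstrauss transform itself preserves differential privacy. FOCS 2012. arXiv:1204.2136.

\bibitem[CP26]{CP26} X.~Chen, P.~Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

\bibitem[CKP+17]{CKP17} M.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Rao, A.~Sidford, A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017.

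\bibitem[DLR+22]{DLR22} L.~Dhulipala, Q.~Liu, S.~Raskhodnikova, J.~Shi, J.~Shun, S.~Yu. Differential privacy from locally adjustable graph algorithms. FOCS 2022.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

\bibitem[EKK+26]{EKK26} M.~Eli\'a\v s, G.~Kamath, J.~Kulkarni, G.~Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, Z.~Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

\bibitem[EKKL20]{EKKL20} M.~Eli\'a\v s, M.~Kapralov, J.~Kulkarni, Y.~T.~Lee. Differentially private release of synthetic graphs. SODA 2020.

\bibitem[FLP+26]{FLP26} C.~Fan, J.~Liu, P.~Peng, H.~Xu, Z.~Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

\bibitem[GRU12]{GRU12} A.~Gupta, A.~Roth, J.~Ullman. Iterative constructions and private data release. TCC 2012.

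\bibitem[GGU26]{GGU26} D.~Gupta, C.~Guzm\'an, E.~Ullah. Differentially private learning of Markov chains: near-optimal sample complexity for item and user level privacy. arXiv:2610.19335.

\bibitem[HP14]{HP14} M.~Hardt, E.~Price. The noisy power method: a meta algorithm with applications. NIPS 2014.

\bibitem[HLY21]{HLY21} Z.~Huang, Y.~Liang, K.~Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

\bibitem[JSSTZ25]{JSSTZ25} A.~Jambulapati, S.~Sachdeva, A.~Sidford, K.~Tian, Y.~Zhao. Eulerian graph sparsification by effective resistance decomposition. SODA 2025.

\bibitem[JSS18]{JSS18} A.~Jambulapati, K.~Shiragur, A.~Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric $M$-matrices. arXiv:1812.06295.

\bibitem[JL84]{JL84} W.~Johnson, J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 1984.

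\bibitem[KLMMS14]{KLMMS14} M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco, A.~Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.

\bibitem[LN05]{LN05} J.~R.~Lee, A.~Naor. Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae 160, 2005.

\bibitem[LM26]{LM26} C.~Liu, B.~Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

\bibitem[LUZ24]{LUZ24} J.~Liu, J.~Upadhyay, Z.~Zou. Optimal bounds on private graph approximation. SODA 2024.

\bibitem[MT07]{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.

\end{thebibliography}

\appendix
\section{Facts from Linear Algebra and Probability}\label{app}

\paragraph{Proving Fact~\ref{fact:step}.} The following claim reduces the fact to an inequality between numbers. Its proof borrows the triangle-wave expansion from the classical proof of Bernstein's inequality for functions of exponential type.

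\begin{claim}\label{clm:wave}
Let $X=\sum_ix_iu_iu_i\T$ and $Y=\sum_jy_jv_jv_j\T$ be spectral decompositions of symmetric matrices, and let $U_{ij}=u_i\T v_j$. For $p\ge4$ and real $c$,
\[\|X-cY\|_p^p\le4\sum_{i,j}U_{ij}^2\,|x_i-cy_j|^p .\]
\end{claim}

\begin{proof}
Let $t_{ij}=x_i-cy_j$. The matrix $Z$ with entries $u_i\T(X-cY)v_j=t_{ij}U_{ij}$ has the same singular values $\sigma_i$ as $X-cY$. For $s>0$ consider the triangle wave
\[g_s(t)=\frac{8s}{\pi^2}\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^2}\sin\frac{(2m+1)\pi t}{2s}.\]
It is $1$-Lipschitz and equals $t$ on $[-s,s]$, so $|t-g_s(t)|\le2(|t|-s)_+$. The absolute values of its coefficients sum to $s$.

For real $\omega$, the matrix with entries $e^{\mathrm i\omega t_{ij}}U_{ij}$ is $U$ multiplied on both sides by diagonal unitaries. So the matrix with entries $\sin(\omega t_{ij})U_{ij}$ has norm at most $1$, and the matrix $Z_s$ with entries $g_s(t_{ij})U_{ij}$ has norm at most $s$. Written in the singular bases of $Z$, the $i$-th diagonal entry of $Z-Z_s$ is at least $\sigma_i-s$. Therefore
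\[\sum_i(\sigma_i-s)_+^2\le\|Z-Z_s\|_F^2\le4\sum_{i,j}U_{ij}^2(|t_{ij}|-s)_+^2 .\]
Integrate against $s^{p-3}\,ds$ over $s>0$. For $t\ge0$, the integral $\int_0^\infty(t-s)_+^2s^{p-3}\,ds$ is a fixed positive multiple of $t^p$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:step}]
Replacing $X$ by $\left(\begin{smallmatrix}0&X\\X\T&0\end{smallmatrix}\right)$, and likewise $Y$, doubles every term of the inequality. So we may assume that both are symmetric, in which case $\nabla(X)=X^{p-1}$.

For real $x,y$, let $m=\max(|x|,|y|)$ and $\beta(x,y)=(x-y)(x^{p-1}-y^{p-1})$. Then
\[\beta(x,y)\ge\tfrac12(x-y)^2m^{p-2}.\]
Indeed, by symmetry and scaling we may take $x=1$ and $|y|\le1$, where $1-y^{p-1}\ge(1-y)/2$ because $p-1$ is odd. We claim that
\begin{equation}\label{eq:scalar}
|x-(1-\theta)y|^p\le\theta^{p/2}|x|^p+18\,\theta^{-p-1}\beta(x,y).
\end{equation}
Let $\lambda=\sqrt\theta/(1+\sqrt\theta)$. If $|x-y|\le\lambda|x|$, then
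\[|x-(1-\theta)y|\le\theta|x|+(1-\theta)\lambda|x|=\sqrt\theta\,|x| .\]
Otherwise $m\le|x|+|x-y|\le3\theta^{-1/2}|x-y|$, so $m^p\le18\beta(x,y)/\theta$. In this case we use $|x-(1-\theta)y|\le(2-\theta)m\le m/\theta$. This proves~\eqref{eq:scalar}.

Apply Claim~\ref{clm:wave} with $c=1-\theta$, and bound each term by~\eqref{eq:scalar}. Since $U$ is orthogonal,
\[\sum_{i,j}U_{ij}^2|x_i|^p=\|X\|_p^p,\qquad\sum_{i,j}U_{ij}^2\,\beta(x_i,y_j)=\ip{X-Y}{X^{p-1}-Y^{p-1}}.\qedhere\]
\end{proof}

\paragraph{Proving Fact~\ref{fact:conc}.} The case $\lambda=0$ is trivial, so assume $\lambda=1$. Write $S=\sum_ic_i\xi_i$, where each $\xi_i$ has variance $1$ and $\sum_ic_i^2=1$. For $|c|\le1$, both the Gaussian and the Laplace distribution satisfy $\E e^{c\xi}\le(1-c^2/2)^{-1}\le2^{c^2}$. Hence $\E e^{|S|}\le4$, and $\|S\|_{L_q}=O(q)$. Also $\E S^4\le6$, so H\"older's inequality gives $\E|S|\ge(\E S^4)^{-1/2}>2/5$.

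The Marcinkiewicz--Zygmund inequality gives $\|\frac1t\sum_iT_i\|_{L_q}=O(\sqrt{q/t})\,\|T_1\|_{L_q}$ for independent, identically distributed, centered $T_i$ and $q\ge2$. So the averages of $|S_i|$ and of $S_i^2$ deviate from their means by $O(q^{5/2}/\sqrt t)$ in $L_q$. Take $q=21\ell$ and $C$ large. By Markov's inequality, both deviations are at most $1/5$, except with probability $2e^{-q}\le N^{-20}$. This gives the two outer inequalities, and the middle one is Cauchy--Schwarz.\qed

\end{document}
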